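# The Minimax Rate for Computing a Fixed Point of Multi-Agent Nonexpansive Operators with Bounded Displacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xie showed that networked agents can find a fixed point of an average of nonexpansive operators, provided that each local operator moves every point by at most a constant $B$. This paper determines how fast any algorithm can do so in an infinite-dimensional Hilbert space. If a fixed point lies within a known distance $D$ of the initial point, the best worst-case residual after $K$ rounds of operator evaluations is, up to absolute constants,
$$\min\Big\{B,\ \frac{B}{\sqrt{K+1}}\log\Big(1+\frac{2D}{B\sqrt{K+1}}\Big)\Big\}.$$
The lower bound comes from an explicit nonlinear operator, and it holds for randomized and parallel algorithms with unlimited communication. The rate $2D/(K+1)$ of the Halpern iteration, which is optimal without the displacement bound, stays optimal if and only if $B\ge 2D/\sqrt{K+1}$. For a distant solution, accuracy $\epsilon\le B/4$ costs $\Theta\big((B/\epsilon)^2\log^2(D\epsilon/B^2)\big)$ rounds. A long-step iteration attains the rate when the agents average exactly. On uniformly connected time-varying graphs with doubly stochastic weights, and for $D\ge BK$, it loses at most a factor of order the square root of the mixing time.

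**Keywords:** Distributed algorithms; nonexpansive operators; fixed point; bounded displacement; lower bounds; Halpern iteration.

## 1 Introduction

Many problems in optimization and game theory amount to finding a fixed point of a nonexpansive operator [2]. In a network, this operator is often an average $F=\frac1N\sum_iF_i$ of operators held by different agents. Li and Xie [8] proposed the distributed Krasnosel'skiĭ–Mann (D-KM) iteration and a block-coordinate version (D-BKM) for this problem. They proved weak convergence when all displacements $\|x-F_i(x)\|$ are bounded by a constant $B$, the operator analogue of bounded gradients. They left the speed of convergence for future work.

For a general nonexpansive operator, the optimal speed is known exactly. After $K$ evaluations, the Halpern iteration has residual at most $2D/(K+1)$, where $D$ bounds the initial distance to a fixed point [7,9]. Park and Ryu [13] proved that no deterministic method does better. The dual Halpern iteration [16] has the same guarantee, and the fixed-step methods that achieve it have been characterized [18]. However, the hard operator in [13] is affine and has unbounded displacement. These results therefore leave open what is possible under the assumptions of [8].

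The closest related bounds concern noisy evaluations of variance $\sigma^2$. Recursive regularization [1,4,5] has a noise cost of $\sigma^2/\epsilon^2$ times three logarithms. Yang et al. [15] and Yoon and Loizou [17] recently reduced this to two logarithms, and their bounds also contain a term of order at least $D/\epsilon$. The lower bound of Foster et al. [5] has one logarithm and relies on the noise. That work also shows that, with a global stochastic oracle, the dependence on smoothness can be logarithmic. This suggests that bounded displacement might remove the term $D/\epsilon$, but it gives neither the rate nor a lower bound for exact evaluations.

This paper determines the rate. Its contributions are as follows.

1. A lower bound is proved for all randomized, parallel algorithms in an infinite-dimensional Hilbert space. It shows that a squared logarithm of the distance is unavoidable although the evaluations are exact. This is the main result.
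2. An iteration with exact averaging matches the lower bound up to an absolute constant for all $B$, $D$ and $K$, and up to $\sqrt2+o(1)$ in the logarithmic regime. The threshold below which the displacement bound helps is found exactly.
3. The same iteration is analyzed on the time-varying networks of [8]. For a fixed network, its iteration count is polylogarithmic in $D/B$, whereas D-KM and D-BKM can need $D/B-1$ iterations to make any progress.

Section 2 describes the model and Section 3 states the results. Sections 4 and 5 give applications and numerical values, and Section 6 concludes. The proofs of the theorems are in the Appendix.

## 2 Preliminaries and problem formulation

### 2.1 Preliminaries

*Notation.* Let $\mathcal H$ be a real separable Hilbert space, and let $[N]=\{1,\dots,N\}$. The vector of ones is $\mathbf 1$, and logarithms are natural. A bar denotes an average over the agents, as in $\bar z_k=\frac1N\sum_iz_{i,k}$.

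An operator $T$ is *nonexpansive* if $\|T(x)-T(x')\|\le\|x-x'\|$ for all $x,x'$. Expanding the square shows that this is equivalent to
$$\|R(x)-R(x')\|^2\le 2\langle R(x)-R(x'),x-x'\rangle,\qquad R:=Id-T. \tag{1}$$
The *residual* of $x$ is $\|x-T(x)\|$. An operator $H$ is *monotone* if $\langle H(x)-H(x'),x-x'\rangle\ge0$ for all $x,x'$.

### 2.2 Problem formulation

Agent $i\in[N]$ holds a nonexpansive operator $F_i:\mathcal H\to\mathcal H$. The agents start at the origin and seek a point with small residual for $F=\frac1N\sum_iF_i$. The numbers $B,D>0$ and the horizon $K\ge1$ are known.

**Assumption 1.** For all $i$ and $x$, $\|x-F_i(x)\|\le B$. Moreover, $F$ has a fixed point $x^*$ with $\|x^*\|\le D$.

An *algorithm with $K$ rounds* has an arbitrary finite width $M$. In each round it chooses $M$ points and receives the values of all $F_i$ at these points. It then outputs a point $\hat x$. Its choices are measurable functions of a random seed and of the earlier answers. This model includes every distributed method with $K$ rounds of local evaluations, however much the agents communicate. Define
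$$\mathcal R_K:=\inf_{\text{algorithms}}\ \sup_{(F_i)}\ \mathbb E\|\hat x-F(\hat x)\|,$$
where the supremum is over the instances satisfying Assumption 1. Clearly $\mathcal R_K\le B$. Throughout the paper,
$$n:=K+1,\qquad \rho:=\frac{2D}{B\sqrt n},\qquad \Phi_K:=B\min\Big\{1,\frac{\log(1+\rho)}{\sqrt n}\Big\}. \tag{2}$$

For the network result, agent $i$ gives weight $a_{ij,k}\ge0$ to agent $j$ at time $k$. The graph at time $k$ consists of the pairs with positive weight.

**Assumption 2.** Each matrix $A_k=(a_{ij,k})$ is doubly stochastic with positive diagonal, and its positive entries are at least $\underline a>0$. The union of any $Q$ consecutive graphs is strongly connected.

The *mixing time* $\tau$ is the least positive integer such that every product $P=A_{k+\tau-1}\cdots A_k$ satisfies $\sum_l|P_{il}-P_{jl}|\le1$ for all $i,j$. It is finite, because every entry of a product of $(N-1)Q$ consecutive matrices is at least $\underline a^{(N-1)Q}$ [10].

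## 3 Main results

### 3.1 The lower bound

**Theorem 1.** *Let $\mathcal H$ be infinite-dimensional, and let $\kappa>0$ solve $\kappa e^{\sqrt2\kappa}=\rho$. Then, for every $N$,*
$$\mathcal R_K\ge\frac{B\kappa}{\sqrt{n+\kappa^2}}. \tag{3}$$
*If $\rho\le1$, then also $\mathcal R_K\ge 2D/n$. Both bounds already hold for instances with $F_1=\dots=F_N$.*

**Proof.** See Appendix 7.1. ∎

**Remark 1.** The proof uses the classical idea of revealing one coordinate per round [3,12], with small offsets to handle parallel and random queries [11,14]. The linear part of the construction is the instance of [13], written in inverse form. In suitable units, that instance forces the residual vector to have $\ell_1$ norm at least $\rho$. Its first answer then has size $\rho$, which violates the displacement bound when $\rho>1$.

The new ingredient is a nonlinear monotone field (Lemma 1). It confines all answers to the unit ball, and it still forces an $\ell_1$ norm of order $\log\rho$ on answers of norm at most $1/2$. Spreading this mass over $n$ coordinates leaves a Euclidean norm of order $\log\rho/\sqrt n$. This is why the logarithm is squared in the number of rounds.

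### 3.2 The D-LDH iteration

Fix $\theta_0,\dots,\theta_{K-1}\in(0,1)$, and put $\eta_k=\prod_{s=k}^{K-1}(1+\theta_s)$, with $\eta_K=1$. The *distributed long-step dual Halpern* (D-LDH) iteration starts from $z_{i,0}=v_{i,0}=0$. For $k=0,\dots,K-1$, agent $i$ computes
$$\begin{aligned}
\hat z_{i,k}&=\sum_ja_{ij,k}z_{j,k}, & \hat v_{i,k}&=\sum_ja_{ij,k}v_{j,k},\\
x_{i,k}&=\hat z_{i,k}-(1-\theta_k)\eta_{k+1}\hat v_{i,k}, & r_{i,k}&=x_{i,k}-F_i(x_{i,k}),\\
z_{i,k+1}&=\hat z_{i,k}-\theta_k\eta_{k+1}r_{i,k}, & v_{i,k+1}&=(1-\theta_k)\hat v_{i,k}+\theta_kr_{i,k}.
\end{aligned} \tag{4}$$
Each iteration uses one local evaluation and one exchange with neighbors. Exact averaging is considered first.

**Theorem 2.** *Let Assumption 1 hold, and let $A_k=\mathbf 1\mathbf 1^\top/N$ for all $k$. For $y\in[1,n)$, run (4) with $\theta_k=\max\{y/n,\,1/(n-k)\}$. Then*
$$\|\bar z_K-F(\bar z_K)\|\le\frac{B}{\sqrt n}\,y\,\big(1+\rho e^{1-y}\big). \tag{5}$$
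*For $y=1$, the residual is at most $2D/n$. If $1<y<\min\{\rho^2,n/K\}$, its worst-case value is strictly less than $2D/n$.*

**Proof.** See Appendix 7.2. ∎

**Remark 2.** For $y=1$, the iteration is the dual Halpern method of Yoon, Kim, Suh and Ryu [16]. Their idea of comparing every iterate with the last one is used in the proof. For larger $y$, the early steps are exponentially long, and Assumption 1 bounds the resulting error. On a network satisfying Assumption 2, labelled agents can average exactly by relaying messages for $(N-1)Q$ time slots per round.

Together, the two theorems give the minimax rate.

**Theorem 3.** *Let $\mathcal H$ be infinite-dimensional.*

1. *For all $N,K,B,D$, one has $\frac13\Phi_K\le\mathcal R_K\le4\Phi_K$.*
2. *If $B\ge2D/\sqrt{K+1}$, then $\mathcal R_K=2D/(K+1)$. Otherwise $\mathcal R_K<2D/(K+1)$.*
3. *If $\rho\to\infty$ and $\log\rho=o(\sqrt K)$, then*
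$$\Big(\frac1{\sqrt2}-o(1)\Big)\frac{B\log\rho}{\sqrt K}\le\mathcal R_K\le(1+o(1))\frac{B\log\rho}{\sqrt K}.$$
4. *For $0<\epsilon\le B/4$, let $K_\epsilon=(B/\epsilon)^2\log^2\big(1+\sqrt{D\epsilon}/B\big)$. Then $\mathcal R_K\le\epsilon$ requires $K+1\ge K_\epsilon/9$, and it holds whenever $K+1\ge64K_\epsilon$.*

**Proof.** See Appendix 7.3. ∎

The quantity $K_\epsilon$ has order $D/\epsilon$ when $D\epsilon\le2B^2$, and order $(B/\epsilon)^2\log^2(D\epsilon/B^2)$ otherwise.

The last theorem dispenses with exact averaging. Its parameters do not depend on the network.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and put $L=\log(e+D\sqrt K/B)$. Run (4) with $\theta_k=\min\{L/K,1/2\}$ for all $k$. Then*
$$\max_i\|z_{i,K}-F(z_{i,K})\|\le19\,BL\sqrt{\tau/K}. \tag{6}$$
*If $D\ge BK$, the left side is at most $81\sqrt\tau\,\Phi_K$.*

**Proof.** See Appendix 7.4. ∎

## 4 Applications

### 4.1 The gap between D-KM and the optimal rate

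The D-KM iteration [8] is $x_{i,k+1}=\hat x_{i,k}+\alpha_k(F_i(\hat x_{i,k})-\hat x_{i,k})$, where $\hat x_{i,k}=\sum_ja_{ij,k}x_{j,k}$ and $\alpha_k\in(0,1]$. D-BKM applies the correction term in one block only. In both methods, Assumption 1 gives $\|x_{i,k}\|\le kB$.

Take $F_i(x)=x-P(x-x^*)$ for all $i$, where $\|x^*\|=D\ge B$ and $P$ is the projection onto the ball of radius $B$ about the origin. The residual at $x$ is $\min\{B,\|x-x^*\|\}$. It therefore equals $B$ for all $k\le D/B-1$, whatever the stepsizes and the network. The same holds for the Halpern iteration.

In contrast, Theorem 4 gives residual $B/4$ on every instance after $O(\tau\log^2(2\tau D/B))$ iterations. By Theorem 3, the squared logarithm cannot be improved in infinite dimension.

### 4.2 Block-coordinate methods

Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_m$. As in D-BKM, suppose that a coordinator draws one block in each round, independently of the past and from a fixed distribution. Only that block of each operator value is revealed. The next result shows that $K$ such rounds are worth no more than $O(\lceil K/m\rceil)$ full rounds.

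**Proposition 1.** *If all blocks are infinite-dimensional, then every such method with $K$ rounds has worst-case expected residual at least $\frac12\mathcal R_{\lceil2K/m\rceil}$ under Assumption 1.*

**Proof.** Choose a block $l$ whose probability is at most $1/m$. Restrict attention to operators that act on $\mathcal H_l$ and leave the other blocks unchanged. Rounds that select another block reveal nothing. By Markov's inequality, with probability at least $1/2$, block $l$ is drawn at most $\lceil2K/m\rceil$ times. This event does not depend on the instance. Conditioned on it, the method is an algorithm on $\mathcal H_l$ with $\lceil2K/m\rceil$ rounds. ∎

### 4.3 Distributed optimization with bounded gradients

Let each $f_i$ be convex with $\beta$-Lipschitz gradient and $\|\nabla f_i\|\le b$. Suppose that $f=\frac1N\sum_if_i$ has a minimizer of norm at most $D$. The operators $F_i=Id-(2/\beta)\nabla f_i$ are nonexpansive by the Baillon–Haddad theorem [2], and Assumption 1 holds with $B=2b/\beta$. Under Assumption 2, Theorem 4 gives
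$$\max_i\|\nabla f(z_{i,K})\|\le19\,b\sqrt{\frac\tau K}\,\log\Big(e+\frac{\beta D\sqrt K}{2b}\Big).$$
The smoothness and the initial distance thus enter only through a logarithm. The hard operators of Theorem 1 are not gradient steps, so no lower bound is claimed for this subclass.

## 5 Numerical examples

The table evaluates the proved bounds for $B=1$ and $K+1=10^4$. The first row is Theorem 3(2). The other rows use (3), and (5) with $y=13.5$ and $y=28$, respectively.

| $D$ | Halpern bound $2D/(K+1)$ | Lower bound on $\mathcal R_K$ | Upper bound on $\mathcal R_K$ |
|---|---|---|---|
| $50$ | $0.01$ | $0.01$ | $0.01$ |
| $10^6$ | $200$ | $0.057$ | $0.146$ |
| $10^{12}$ | $2\cdot10^8$ | $0.146$ | $0.291$ |

In the last two rows, D-KM and the Halpern iteration still have residual $1$ on the example of Section 4.1.

## 6 Conclusion

Under the bounded displacement assumption of [8], the minimax residual in an infinite-dimensional Hilbert space has order $\Phi_K$. The assumption is of no help when $B\ge2D/\sqrt{K+1}$. For distant solutions, it reduces the dependence on the distance from linear to a squared logarithm, and no further.

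Three questions are not settled here: the factor $\sqrt2$ in Theorem 3(3), the optimal dependence on the network in Theorem 4, and the rate for the subclass of gradient steps.

## 7 Appendix

### 7.1 Proof of Theorem 1

Replacing $F$ by $x\mapsto cF(x/c)$ multiplies $B$, $D$ and all residuals by $c$. Hence we may take $B=2$, so that $D=\rho\sqrt n$. Define
$$C=\{g\in\mathbb R^n:g\ge0,\ \|g\|\le1\},\qquad C_t=\{g\in C:g_s=0\text{ for }s>t\}.$$
Call a continuous map $X:C\to\mathbb R^n$ with $X(0)=\mathbf 1$ *admissible* if:

- **(P1)** $-X$ is monotone;
- **(P2)** $X_s(g)\le X_t(g)$ whenever $g\in C_t$ and $s>t$;
- **(P3)** $\rho X_s(g)\le1$ whenever $g\in C_t$, $s>t$ and $\|g\|=1$.

The constant map $X\equiv\mathbf 1$ is admissible when $\rho\le1$. The following map is admissible for every $\rho$. For $g\in C$ with $\|g\|<1$, let $\sigma_0=1$ and
$$\sigma_t=\Big(1-\sum_{s\le t}g_s^2\Big)^{1/2},\qquad \omega_t=\frac{g_t}{\sigma_{t-1}},\qquad u_t=\operatorname{artanh}\omega_t,$$
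$$U_t=\sum_{s\le t}u_s,\qquad E_t=e^{-\sqrt2U_t},\qquad w_t=\sum_{s>t}\omega_sE_s.$$
Define
$$X_t(g)=\sigma_{t-1}E_t+g_tw_t. \tag{7}$$

**Lemma 1.** *The map (7) extends to an admissible map on $C$. For $\|g\|<1$, it satisfies*
$$X_n(g)\ge\sigma_n\exp\big(-\sqrt2\,\|g\|_1/\sigma_n\big). \tag{8}$$

**Proof.** By the definitions,
$$(g_t,\sigma_t)=\sigma_{t-1}(\tanh u_t,\operatorname{sech}u_t). \tag{9}$$
Since $e^{-u}\le\operatorname{sech}u$ for $u\ge0$, it follows that $0\le\omega_tE_t\le E_t\le\sigma_t$. Thus $E_t$ and $\omega_tE_t$ extend continuously to $C$, with value zero where $\sigma_t=0$. So $X$ is continuous on $C$, and $X(0)=\mathbf 1$.

If $g\in C_t$ and $s>t$, then $X_t=\sigma_{t-1}E_t$ and $X_s=\sigma_tE_t$. This gives (P2) and (P3). Next, $u_t\le\sinh u_t=g_t/\sigma_t\le g_t/\sigma_n$, and $X_n=\sigma_{n-1}E_n\ge\sigma_nE_n$. This gives (8).

It remains to prove (P1). Let a dot denote the derivative in a direction $\xi=\dot g$, at a point of $C$ with $\|g\|<1$. By convexity of $C$ and continuity of $X$, it suffices to show that $\langle\xi,\dot X\rangle\le0$. Differentiating the definitions gives
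$$\sum_{s<t}g_s\xi_s=-\sigma_{t-1}\dot\sigma_{t-1},\qquad \xi_t=\omega_t\dot\sigma_{t-1}+\sigma_{t-1}\dot\omega_t,\qquad \sigma_{t-1}^2\dot\omega_t=\sigma_t^2\dot u_t. \tag{10}$$
Now differentiate (7), exchange the order of summation in the terms containing $w_t$ or $\dot w_t$, and use (10):
$$\begin{aligned}
\langle\xi,\dot X\rangle
&=\sum_t\Big[\xi_t(\dot\sigma_{t-1}E_t+\sigma_{t-1}\dot E_t)+\omega_tE_t\sum_{s<t}\xi_s^2-\sigma_{t-1}\dot\sigma_{t-1}(\dot\omega_tE_t+\omega_t\dot E_t)\Big]\\
&=\sum_t\dot E_t\,\sigma_t^2\dot u_t+\sum_t\omega_tE_t\Big(\dot\sigma_{t-1}^2+\sum_{s<t}\xi_s^2\Big).
\end{aligned}$$
The curve $u\mapsto(\tanh u,\operatorname{sech}u)$ lies on the unit circle and has speed $\operatorname{sech}u$. Hence (9) gives $\xi_t^2+\dot\sigma_t^2=\dot\sigma_{t-1}^2+\sigma_t^2\dot u_t^2$. Summing these identities shows that the last parenthesis equals $\sum_{s<t}\sigma_s^2\dot u_s^2$. With $\Gamma_t=\sigma_t^2E_t$, we obtain
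$$\langle\xi,\dot X\rangle=-\sqrt2\sum_t\Gamma_t\dot U_t\dot u_t+\sum_tw_t\sigma_t^2\dot u_t^2. \tag{11}$$

For the first sum, use $2\dot U_t\dot u_t=\dot u_t^2+\dot U_t^2-\dot U_{t-1}^2$, with $U_0=0$. The sequence $\Gamma_t$ is positive and nonincreasing, so summation by parts gives
$$\sum_t\Gamma_t\dot U_t\dot u_t\ge\frac12\sum_t\Gamma_t\dot u_t^2.$$
For the second sum, $0\le\omega_s\le u_s$ gives
$$w_t\le\sum_{s>t}u_se^{-\sqrt2U_s}\le\int_{U_t}^\infty e^{-\sqrt2u}\,du=\frac{E_t}{\sqrt2}.$$
The right side of (11) is therefore at most $\big(-\frac{\sqrt2}2+\frac1{\sqrt2}\big)\sum_t\Gamma_t\dot u_t^2=0$. ∎

Fix an admissible $X$ and a number $0<\gamma<\min\{1,\rho/n\}$. Define $H:C\to\mathbb R^n$ by
$$H_t(g)=\sum_{s\le t}g_s-\sum_{s>t}g_s-\rho X_t(g)+2\gamma t.$$
The first two sums form the identity plus a skew-symmetric matrix. By (P1),
$$\langle H(g)-H(g'),g-g'\rangle\ge\|g-g'\|^2. \tag{12}$$
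For $x\in\mathbb R^n$, let $G^t(x)$ be the point $g\in C_t$ such that
$$\langle H(g)-x,\,g'-g\rangle\ge0\quad\text{for all }g'\in C_t. \tag{13}$$
Such a point exists for any continuous map on a compact convex subset of $\mathbb R^n$ [6], and it is unique by (12). It depends only on $x_1,\dots,x_t$.

**Lemma 2.** *Each $Id-2G^t$ is nonexpansive, and $G^n$ has a zero of norm at most $D$. If $|x_s|\le\gamma$ for all $s\ge t$, then $G^n(x)=G^t(x)$. If $|x_n|\le\gamma$, then $G^n(x)$ belongs to*
$$Z_\gamma:=\{g\in C:\ \|g\|=1\ \text{ or }\ \|g\|_1+(2n+1)\gamma\ge\rho X_n(g)\}.$$

**Proof.** Let $g=G^t(x)$ and $g'=G^t(x')$. Adding their two inequalities (13) and using (12) gives $\langle g-g',x-x'\rangle\ge\|g-g'\|^2$. This is (1) for $R=2G^t$. Also $G^n(H(0))=0$, and each entry $-\rho+2\gamma t$ of $H(0)$ has modulus at most $\rho$. Hence $\|H(0)\|\le D$.

Now suppose that $|x_s|\le\gamma$ for all $s\ge t$, and let $g=G^t(x)$. Since $g\in C_t$,
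$$H_s(g)=\|g\|_1-\rho X_s(g)+2\gamma s\qquad(s\ge t).$$
We claim that $H_s(g)\ge x_s$ for all $s>t$.

- If $\|g\|<1$, a small increase of $g_t$ stays in $C_t$. So (13) gives $H_t(g)\ge x_t\ge-\gamma$. By (P2), $H_s(g)\ge H_t(g)+2\gamma\ge\gamma$.
- If $\|g\|=1$, then $\|g\|_1\ge1$, and (P3) gives $H_s(g)\ge2\gamma s\ge\gamma$.

The claim follows. Any $g'\in C$ is the sum of a point of $C_t$ and a nonnegative vector supported on the coordinates $s>t$. The claim thus extends (13) to all $g'\in C$, so $g=G^n(x)$. Finally, for $t=n$ and $\|g\|<1$, the inequality $H_n(g)\ge-\gamma$ says that $g\in Z_\gamma$. ∎

*Proof of Theorem 1.* Fix an algorithm. Number its rounds $1,\dots,K$, and regard its output as the only point of round $n$. Given orthonormal vectors $e_1,\dots,e_t\in\mathcal H$, define
$$F^t(x)=x-2\sum_{s\le t}G^t_s\big(\langle x,e_1\rangle,\dots,\langle x,e_t\rangle\big)\,e_s.$$
By Lemma 2, the instance $F_1=\dots=F_N=F^n$ is nonexpansive and satisfies Assumption 1.

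The vectors $e_t$ are chosen in turn from a fixed orthonormal sequence $(\varphi_j)$. Simulate the algorithm, answering round $t$ with $F^t$. The finitely many points of rounds $1,\dots,t$ depend only on the seed and on $e_1,\dots,e_{t-1}$. For every $x\in\mathcal H$, $\langle x,\varphi_j\rangle\to0$ as $j\to\infty$. So we can take $e_t$ to be an unused $\varphi_j$ such that, with probability at least $1-\gamma/n$, all these points satisfy $|\langle x,e_t\rangle|\le\gamma$. This choice is not random.

With probability at least $1-\gamma$, for every $t$, each point of round $t$ then satisfies $|\langle x,e_s\rangle|\le\gamma$ for all $s\ge t$. Lemma 2 gives $F^t(x)=F^n(x)$ at these points. By induction on $t$, the simulation coincides on this event with the actual run on $F^n$. The output then has residual $2\|g\|$ for some $g\in Z_\gamma$.

The worst-case expected residual is therefore at least $2(1-\gamma)\min_{Z_\gamma}\|g\|$. The compact sets $Z_\gamma$ decrease to $Z_0$ as $\gamma\downarrow0$. Hence
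$$\mathcal R_K\ge B\min_{g\in Z_0}\|g\|.$$

Take the map (7), and let $g\in Z_0$ with $\|g\|<1$. By (8), the number $p=\|g\|_1/\sigma_n$ satisfies $pe^{\sqrt2p}\ge\rho$. Thus
$$\kappa\le p\le\frac{\sqrt n\,\|g\|}{\sqrt{1-\|g\|^2}},$$
that is, $\|g\|\ge\kappa/\sqrt{n+\kappa^2}$. This also holds when $\|g\|=1$, which proves (3).

If $\rho\le1$, take $X\equiv\mathbf 1$ instead. Every $g\in Z_0$ then has $\|g\|_1\ge\rho$, so $\mathcal R_K\ge B\rho/\sqrt n=2D/n$. ∎

### 7.2 Proof of Theorem 2

Define
$$\Lambda_k=\prod_{s=k}^{K-1}(1-\theta_s),\qquad\lambda_k=\theta_k\Lambda_{k+1},\qquad c_k=\theta_k\eta_{k+1},\qquad\delta_k=\max_i\|x_{i,k}-\bar x_k\|.$$
Then $\Lambda_{k+1}=\Lambda_k+\lambda_k$ and $\Lambda_0+\sum_k\lambda_k=\Lambda_K=1$.

**Lemma 3.** *Let Assumption 1 hold, and let all $A_k$ be doubly stochastic. Then $r=\bar z_K-F(\bar z_K)$ satisfies*
$$\|r\|^2\le2\Lambda_0D\|r\|+\sum_{k<K}\lambda_k\big[(2c_k-1)\|\bar r_k\|^2+4B\delta_k\big]. \tag{14}$$

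**Proof.** Write $z=\bar z_K$. Averaging (4) over the agents gives
$$\bar x_k=\bar z_k-(1-\theta_k)\eta_{k+1}\bar v_k,\qquad\bar z_{k+1}=\bar z_k-c_k\bar r_k,\qquad\Lambda_{k+1}\bar v_{k+1}=\Lambda_k\bar v_k+\lambda_k\bar r_k.$$
Put $V_k=\Lambda_k\langle\bar v_k,\bar z_k-z\rangle$. Since $c_k\Lambda_k=\lambda_k(1-\theta_k)\eta_{k+1}$,
$$V_{k+1}-V_k=\lambda_k\langle\bar r_k,\bar x_k-z\rangle-\lambda_kc_k\|\bar r_k\|^2.$$
As $V_0=V_K=0$, it follows that
$$\sum_k\lambda_k\langle\bar r_k,\bar x_k-z\rangle=\sum_k\lambda_kc_k\|\bar r_k\|^2. \tag{15}$$

Next put $m_k=\bar z_k+(\eta_k-1)\bar v_k$. Using $\eta_k=(1+\theta_k)\eta_{k+1}$, substitution gives $m_{k+1}=(1-\theta_k)m_k+\theta_k(\bar x_k-\bar r_k)$. As $m_0=0$ and $m_K=z$,
$$\sum_k\lambda_k(\bar x_k-\bar r_k-z)=\Lambda_0z. \tag{16}$$

Apply (1) to $F_i$ at the points $x_{i,k}$ and $z$. Replacing $x_{i,k}$ by $\bar x_k$ in the second argument of the inner product costs at most $4B\delta_k$. Averaging over $i$ and using convexity of the squared norm gives
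$$\|\bar r_k-r\|^2\le2\langle\bar r_k-r,\bar x_k-z\rangle+4B\delta_k.$$
Equivalently,
$$\|r\|^2\le2\langle\bar r_k,\bar x_k-z\rangle-\|\bar r_k\|^2-2\langle r,\bar x_k-\bar r_k-z\rangle+4B\delta_k.$$
Moreover, (1) for $F$ gives $\|r\|^2\le2\langle r,z-x^*\rangle$. Add these inequalities with weights $\lambda_k$ and $\Lambda_0$, and use (15) and (16). The terms $\langle r,z\rangle$ cancel. Finally, $-2\Lambda_0\langle r,x^*\rangle\le2\Lambda_0D\|r\|$, which gives (14). ∎

*Proof of Theorem 2.* With exact averaging, $\delta_k=0$. Put $\theta=y/n$, $q=\lfloor1/\theta\rfloor$ and $J=n-q$.

For $k\ge J$, we have $\theta_k=1/(n-k)$. The products telescope to $\Lambda_k=1/(n-k)$ and $\eta_k=(n-k+1)/2$, so $c_k=1/2$. These indices contribute nothing to the sum in (14).

For $k<J$, we have $\theta_k=\theta$ and $c_k\ge\theta(q+1)/2>1/2$. Summing two geometric series gives
$$\sum_{k<J}\lambda_k(2c_k-1)=\frac{q+1}q\big(1-(1-\theta^2)^J\big)-\frac{1-(1-\theta)^J}q\le1-(1-\theta^2)^J\le n\theta^2.$$

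If $y=1$, then $J=0$ and $\Lambda_0=1/n$. So (14) gives $\|r\|\le2D/n$, which implies (5).

If $y>1$, then $J\ge1$ and $1-\theta<q\theta\le1$. Since $t\mapsto te^{1-t}$ increases on $[0,1]$, we have $(1-\theta)e^\theta\le q\theta e^{1-q\theta}$. Therefore
$$\Lambda_0=\frac{(1-\theta)^J}q\le\frac{(1-\theta)e^{\theta}e^{-J\theta}}q\le\theta e^{1-y}.$$
As $\|\bar r_k\|\le B$, inequality (14) yields $\|r\|\le2D\theta e^{1-y}+B\theta\sqrt n$. This is (5).

Finally, let $1<y<\min\{\rho^2,n/K\}$. Then $q=K$ and $J=1$, and (14) implies $\psi(\|r\|)\le0$ for
$$\psi(t)=Kt^2-2D(1-\theta)t-B^2\theta(y-1).$$
Here $\psi(0)<0$ and $\psi(2D/n)=B^2(y-1)(\rho^2-y)/n>0$. So $\|r\|$ is at most the positive root of $\psi$, which is less than $2D/n$. ∎

### 7.3 Proof of Theorem 3

Part 2 follows directly from Theorems 1 and 2.

*Part 1.* Comparing Taylor coefficients shows that $1+\kappa e^{\sqrt2\kappa}\le e^{2\kappa}$, so $\kappa\ge\frac12\log(1+\rho)$. By (3),
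$$\mathcal R_K\ge\frac B{\sqrt2}\min\Big\{1,\frac\kappa{\sqrt n}\Big\}\ge\frac{\Phi_K}3.$$
For the upper bound, recall that $\mathcal R_K\le B$. If $\rho\le1$, then $\mathcal R_K\le B\rho/\sqrt n$ and $\rho\le2\log(1+\rho)$. If $\rho>1$, put $y=1+\log\rho\le2\log(1+\rho)$. Then $\mathcal R_K\le2By/\sqrt n$, by (5) if $y<n$ and trivially otherwise.

*Part 3.* In (3), $\kappa\sim\log\rho/\sqrt2=o(\sqrt n)$. In (5), take $y=1+\log\rho+\log\log\rho$.

*Part 4.* Put $t=\epsilon\sqrt n/B$ and $\ell=\log(1+\sqrt{D\epsilon}/B)$. Then $\rho=2(e^\ell-1)^2/t$ and $n/K_\epsilon=(t/\ell)^2$.

If $\mathcal R_K\le\epsilon$, then $\Phi_K\le3\epsilon<B$, so $\log(1+\rho)\le3t$. Hence $2(e^\ell-1)^2\le t(e^{3t}-1)\le(e^{3t}-1)^2$, and $t\ge\ell/3$.

Conversely, suppose that $t\ge8\ell$. Since $(e^\ell-1)^2\le\ell(e^{2\ell}-1)$, we get $\rho\le e^{2\ell}-1$. Thus $4\log(1+\rho)\le t$, and $\mathcal R_K\le4\Phi_K\le\epsilon$. ∎

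### 7.4 Proof of Theorem 4

Note that $L\ge1$. If $\tau L>K/4$, the right side of (6) exceeds $B$, and (6) holds trivially. So assume that $\theta:=L/K\le1/(4\tau)$. Then $\theta_k=\theta$ and $c_k=\theta(1+\theta)^{K-1-k}$. Since $(1+\theta)^\tau\le4/3$,
$$\sum_{d\ge0}(1+\theta)^d\,2^{-\lfloor d/\tau\rfloor}\le\tau\sum_{j\ge0}(4/3)^{j+1}2^{-j}=4\tau. \tag{17}$$

Write $\mathbf x_k,\mathbf z_k,\mathbf r_k$ for the stacked vectors, and define $\operatorname{diam}(\mathbf x)=\max_{i,j}\|x_i-x_j\|$. A stochastic matrix does not increase this seminorm. By the definition of $\tau$, a product of $\tau$ consecutive weight matrices multiplies it by at most $1/2$. Unrolling (4) gives
$$\mathbf x_k=-\sum_{s<k}\big(c_s+(1-\theta)^{k-s}c_k\big)A_k\cdots A_{s+1}\mathbf r_s,\qquad\mathbf z_K=-\sum_{s<K}c_sA_{K-1}\cdots A_{s+1}\mathbf r_s.$$
The coefficient in the first sum is at most $2(1+\theta)^{k-s}c_k$, and $\operatorname{diam}(\mathbf r_s)\le2B$. By (17),
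$$\delta_k\le16\tau Bc_k,\qquad\operatorname{diam}(\mathbf z_K)\le8\tau\theta B.$$

Now $\lambda_kc_k=\theta^2(1-\theta^2)^{K-1-k}\le\theta^2$ and $\Lambda_0\le e^{-L}$. Lemma 3 therefore gives
$$\|r\|^2\le2De^{-L}\|r\|+66\tau K\theta^2B^2.$$
Since $Id-F$ is $2$-Lipschitz, it follows that
$$\max_i\|z_{i,K}-F(z_{i,K})\|\le2De^{-L}+\sqrt{66}\,BL\sqrt{\tau/K}+16BL\,\tau/K.$$
The first term is at most $2B/\sqrt K$, and $\tau/K\le\frac12\sqrt{\tau/K}$. As $2+\sqrt{66}+8<19$, this proves (6).

If $D\ge BK$, then $\rho\ge\sqrt n$ and $D\sqrt K/B\le\rho^3/2$. Hence $L\le3\log(1+\rho)$. Combining this with (6), the inequality $n\le2K$ and the trivial bound $B$ gives the last assertion. ∎
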